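# Optimistic Information Directed Sampling Matches Every High-Confidence Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Schwartz, Flynn and Neu (2025) showed that optimistic Information Directed Sampling (IDS) adapts to two regimes of sparse linear bandits. We ask which regret guarantees can be achieved simultaneously in general, and whether optimistic IDS achieves all of them. We answer both questions for arbitrary structured bandits when the failure probability is at most the inverse covering number of the model class. Take any regret bound that some algorithm satisfies, with arbitrary dependence on the instance and the horizon. Given only this bound, a version of optimistic IDS satisfies it too, up to a factor $O(\log^2T)$ and an additive term of the size of the regret of a two-armed bandit. The factor does not depend on the dimension, the sparsity, or the number of actions or models. A noiseless, non-adaptive condition characterizes the attainable bounds to the same accuracy. Given no target bound, the algorithm is minimax optimal at this confidence up to a universal constant, for sparse linear bandits on every action set of diameter at least one, at all horizons at once.

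## 1 Introduction

In a sparse linear bandit, the mean reward is linear in an unknown vector with $s$ non-zero entries out of $d$. Regret of order $\sqrt{sdT}$ is always attainable (Abbasi-Yadkori et al., 2012). Regret of order $(sT)^{2/3}$ is attainable when the action set has an exploratory distribution (Hao et al., 2020). Information Directed Sampling (Russo and Van Roy, 2018) attains the better of the two rates on average over a prior (Hao et al., 2021). Schwartz, Flynn and Neu (2025) obtained both rates in the worst case by running IDS on an optimistic posterior.

These two rates describe the hardest instances of the hardest action sets. A particular action set can be much easier, and so can a particular instance. One would like an algorithm that exploits every such opportunity. However, small regret on some instances can force large regret on others (Lattimore, 2015). The general question is therefore the following.

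*Which functions of the instance and the horizon are attainable as regret bounds, and does one algorithmic principle attain all of them?*

Existing general theories answer parts of this question. The theory of Graves and Lai (1997) is instance-dependent but asymptotic. The Decision-Estimation Coefficient (DEC) applies at finite horizons but describes only the worst instance (Foster et al., 2021, 2023). Its upper and lower bounds are also separated by the entropy of the class, which for sparse linear bandits is of order $s\log(dT/s)$.

This paper makes three contributions. They are sharpest in the *high-confidence regime*, which for sparse linear bandits means failure probability $(dT/s)^{-\Theta(s)}$. The two classical rates hold at this confidence at no extra cost.

- **Optimistic IDS attains every attainable bound** (Theorem 3, our main result). For every algorithm there is a choice of weights with which optimistic IDS does as well on every instance and at every horizon. The loss is a factor $O(\log^2T)$ and an additive two-armed term.
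- **The attainable bounds have a non-adaptive characterization** (Lemma 1 and Theorem 3). To the same accuracy, a bound is attainable if and only if, for each guess of the reward function, a fixed schedule of actions separates every model from the guess before exceeding that model's bound.
- **With constant weights, the algorithm is minimax optimal for the given action set** (Theorem 2). For sparse linear bandits the loss is a universal constant, and there is no learning rate to tune.

The results also apply at lower confidence and to bounds on expected regret, with an explicit additional loss.

## 2 Preliminaries

**Structured bandits.** The action set $\mathcal A$ is finite and has at least two elements. Each model $\theta\in\Theta$ has a reward function $r_\theta:\mathcal A\to[-1,1]$. In round $t$ the learner draws $A_t$ from a policy $\pi_t$ and observes $Y_t=r_{\theta_0}(A_t)+\xi_t$, where $\theta_0\in\Theta$ is unknown. The noise is 1-sub-Gaussian given $A_t$ and the history $\mathcal F_{t-1}$. The gaps and the regret under $\theta$ are
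$$\Delta_\theta(a)=\max_{a'}r_\theta(a')-r_\theta(a),\qquad R_t(\theta)=\sum_{i\le t}\Delta_\theta(A_i).$$
We write $\Delta_{\min}(\theta)$ for the smallest positive gap, or $2$ if there is none.

Fix a largest horizon $T\ge2$ and a failure probability $\delta\in(0,1)$. Let $\mathcal N\subseteq\Theta$ be a finite net: every $\theta_0\in\Theta$ has some $\theta_*\in\mathcal N$ with $\|r_{\theta_0}-r_{\theta_*}\|_\infty\le1/T$. Put
$$L=\log(4T|\mathcal N|/\delta)>2.$$

**Sparse linear bandits.** Here $\mathcal A\subset[-1,1]^d$, $r_\theta(a)=\langle\theta,a\rangle$ and $\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_1\le1\}$. We use a net with $|\mathcal N|\le\binom ds(1+2T)^s\le(9dT/s)^s$. We write $C_{\min}\le1$ for the largest value of $\sigma_{\min}(\sum_a\pi(a)aa^\top)$ over policies $\pi$, and call a maximizer the exploratory policy.

**Regret profiles.** A bound $B:\Theta\to[0,\infty)$ is *attainable at horizon $n$* if some algorithm, run with standard Gaussian noise, satisfies it for all $\theta$. We use two criteria, each with a *level* $\ell$:

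- **(H)** $\mathbb P_\theta[R_n(\theta)>B(\theta)]\le e^{-\ell}$, where $\ell\ge4\log T$.
- **(E)** $\mathbb E_\theta[R_n(\theta)]\le B(\theta)$, in which case we put $\ell=4/\log(2T)$.

A *profile* is a sequence of bounds $0=B_0\le B_1\le\dots\le B_T$. It is attainable if each $B_n$ is attainable at horizon $n$, possibly by a different algorithm for each $n$. For example, the $(1-e^{-\ell})$-quantiles of the regret of any algorithm form a profile attainable under (H).

The *high-confidence regime* is criterion (H) with
$$e^{-\ell}=\delta\le\min\{T^{-4},\,1/|\mathcal N|\}.$$
In this regime $L\le3\ell$. For sparse linear bandits, $\delta\le(9dT/s)^{-4s}$ suffices.

**Notation.** For a measure $\mu$ on $\mathcal A$, we write $\mu(f)=\sum_a\mu(a)f(a)$. The letter $C$ denotes a universal constant that may change from line to line.

**Certificates.** A *schedule* is a piecewise constant map $\sigma$ from $[0,1]$ to policies. Let $\mu_x=\int_0^x\sigma(y)\,dy$, a measure of mass $x$. Given a reference function $\nu:\mathcal A\to[-1,1]$ and a radius $\varepsilon>0$, define
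$$\tau_\theta=\max\{x\le1:\mu_x((r_\theta-\nu)^2)\le\varepsilon^2\},\qquad G_\theta=\mu_{\tau_\theta}(\Delta_\theta)\le2.$$
Thus $G_\theta$ is the regret under $\theta$ until the schedule separates $\theta$ from $\nu$.

**Definition 1.** A function $b$ on a subset of $\Theta$ is *$\varepsilon$-certified* if, for every $\nu\in\operatorname{conv}\{r_\theta:\theta\in\Theta\}$, some finitely supported distribution over schedules has $\mathbb E[G_\theta]\le b(\theta)$ for all $\theta$ in that subset. A profile is *certified at level $\ell$* if $10(B_n+1)/n$ is $\sqrt{\ell/(2n)}$-certified for every $1\le n\le T$.

A certified function remains certified at any smaller radius. The definition involves no noise and no feedback. Appendix B shows that it is a necessary condition.

**Lemma 1.** *If $B$ is attainable at horizon $n\le T$ under (H) or (E), then $10(B+1)/n$ is $\sqrt{\ell/(2n)}$-certified. In particular, every attainable profile is certified at level $\ell$.*

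## 3 Polynomially Optimistic Information Directed Sampling

The optimistic posterior of Schwartz et al. (2025) multiplies a tempered likelihood by $\exp(\lambda R_t(\theta))$, where the learning rate $\lambda$ is shared by all models. We multiply by a power of $R_t(\theta)$ instead. Each model then has its own learning rate, inversely proportional to its regret so far.

We call the algorithm POIDS. Its inputs are an integer $1\le m\le T$ and deterministic weights $w_t:\mathcal N\to[1,2^{m-1}]$ that are non-decreasing in $t$. A small weight asks for small regret under that model. Put $p=mL$ and $\beta_0=1$. Round $t$ uses three distributions on $\mathcal N$.

1. The *tempered posterior* is $P_t(\theta)\propto\exp\big(-\frac14\sum_{i<t}(Y_i-r_\theta(A_i))^2\big)$.
2. Let $\beta_t$ be the smallest power of two with $\beta_t\ge\beta_{t-1}$ and $P_t(w_t\le\beta_t)\ge e^{-2L}$. Put $P_t^-=P_t(\,\cdot\mid w_t\le\beta_t)$. This is the posterior on the most demanding models that are still plausible.
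3. Put $W_t=\max\{w_t,\beta_t\}$. The *optimistic posterior* and the learning rates are
$$Q_t(\theta)\propto P_t(\theta)\left(\frac{2p+R_{t-1}(\theta)}{W_t(\theta)}\right)^{p},\qquad\lambda_t(\theta)=\frac{p}{2p+R_{t-1}(\theta)}.$$

Let $\nu_t$ be the mean of $r_\theta$ under $(Q_t+P_t^-)/2$. The surrogate regret and the surrogate information gain are
$$\widehat\Delta_t(\pi)=\mathbb E_{Q_t}\big[\lambda_t(\theta)\,\pi(\Delta_\theta)\big],\qquad \mathrm{IG}_t(\pi)=\big(\mathbb E_{Q_t}+\mathbb E_{P_t^-}\big)\big[\pi((r_\theta-\nu_t)^2)\big].$$
Both are linear in $\pi$. POIDS plays
$$\pi_t\in\arg\min_\pi\ \widehat\Delta_t(\pi)^2/\mathrm{IG}_t(\pi).$$
If some action has $\widehat\Delta_t=0$, or if $\mathrm{IG}_t\equiv0$, it plays a minimizer of $\widehat\Delta_t$ instead.

The minimizer of the ratio is good for every linear trade-off between regret and information. This follows from an argument of Lattimore and György (2021), which we repeat in Appendix B.

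**Lemma 2.** *For every $\gamma>0$ and every policy $\pi$,*
$$\widehat\Delta_t(\pi_t)-2\gamma\,\mathrm{IG}_t(\pi_t)\le2\big(\widehat\Delta_t(\pi)-\gamma\,\mathrm{IG}_t(\pi)\big)_+.$$

## 4 Main results

Each regret bound in this section holds for every $\theta_0\in\Theta$, with probability at least $1-\delta$, simultaneously for all $t\le T$.

### 4.1 A general bound for the polynomial posterior

For $\theta\in\mathcal N$, let $g(\theta)$ be the smallest gap of $\theta$ that exceeds $2/T$, or $2$ if there is none. Define
$$\varepsilon_t=\sqrt{200p/t},\qquad\phi_t(\theta)=\frac{\varepsilon_t^2}{\max\{\varepsilon_t,g(\theta)\}}\le\varepsilon_t.$$

**Theorem 1.** *Let $c_1,\dots,c_T$ be numbers such that, on $\mathcal N$, each $c_tw_t$ is $\varepsilon_t$-certified and at least $\phi_t$. Then POIDS satisfies*
$$R_t(\theta_0)\le C\,w_t(\theta_*)\Big(p+\sum_{i\le t}c_i\Big).$$

The algorithm does not know the numbers $c_t$ or the schedules.

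### 4.2 Adapting to every action set

Let $R_n^*$ be the infimum of the constant bounds attainable at horizon $n$, under (H) or under (E). This is the minimax regret of the given class on the given action set. Call the class *star-shaped* if $\{r_\theta\}$ is closed under multiplication by numbers in $(0,1]$. The sparse linear class is star-shaped.

**Theorem 2.** *For a star-shaped class, POIDS with $m=1$ and $w_t\equiv1$ satisfies*
$$R_t(\theta_0)\le C\sqrt{1+L/\ell}\;(R_t^*+1)+C\sqrt{Lt}.$$
*In particular, consider a sparse linear bandit whose action set has $\ell_\infty$-diameter at least $1$. In the high-confidence regime,*
$$R_t(\theta_0)\le C\,R_t^*.$$

The second statement compares POIDS with the best algorithm designed for that action set and that horizon, at the same confidence. It requires no exploratory policy and no sparsity of the optimal actions.

### 4.3 Instance-dependent guarantees

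We now state the main result.

**Theorem 3.** *Let $(B_n)$ be a profile certified at level $\ell>0$, for instance an attainable one. Put $m=1+\lceil\log_2T\rceil$ and $\kappa=\lceil1600p/\ell\rceil$. With the weights in (6) below, POIDS satisfies*
$$R_t(\theta_0)\le C\log(et)\left(\kappa\big(B_{\lfloor t/\kappa\rfloor}(\theta_0)+1\big)+\min\Big\{\sqrt{pt},\frac{p}{\Delta_{\min}(\theta_0)}\Big\}\right).$$
*In particular, in the high-confidence regime,*
$$R_t(\theta_0)\le C\log^2T\left(B_t(\theta_0)+\min\Big\{\sqrt{t\log(1/\delta)},\frac{\log(1/\delta)}{\Delta_{\min}(\theta_0)}\Big\}\right).\tag{1}$$

Combining this with Lemma 1, the following statements are equivalent in the high-confidence regime, up to the loss in (1):

1. Some algorithm attains the profile.
2. The profile is certified.
3. POIDS attains the profile at all horizons in a single run.

The ratio $L/\ell$ cannot be dropped from the sufficiency of certificates at lower levels. For $s=d$ and $\mathcal A=\{\pm1\}^d$, Appendix C certifies the profile $C\sqrt{dn}$ at level $1$. Yet the minimax expected regret is $\Omega(d\sqrt n)$ for $n\ge d^2$ (Lattimore and Szepesvári, 2020, Theorem 24.1).

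As an illustration, a single schedule gives the data-rich rate, the data-poor rate and their gap-dependent versions. Let $\operatorname{gap}(\theta)$ be the difference between the two largest rewards under $\theta$, which is zero in case of a tie.

**Corollary 1.** *Consider a sparse linear bandit with $C_{\min}>0$, and put $S=s/C_{\min}$. With constant weights, POIDS satisfies $R_t(\theta_0)\le C\min\{\sqrt{dLt},(SL)^{1/3}t^{2/3}\}$. With suitable weights, it satisfies*
$$R_t(\theta_0)\le C\log^2T\,\min\Big\{\sqrt{dLt},\ (SL)^{1/3}t^{2/3},\ \frac{dL}{\operatorname{gap}(\theta_0)},\ \frac{SL}{\operatorname{gap}(\theta_0)^2}\Big\}.$$

For $\delta=(9dT/s)^{-4s}$, the first bound has the rates in Theorem 2 of Schwartz et al. (2025), and the algorithm does not use $C_{\min}$.

## 5 Analysis

### 5.1 Proof of Theorem 1

The main step turns a certificate into a single good policy. A certificate says nothing about a model after separating it from the reference, and the remaining regret can be large. We therefore stop the schedule once it has gathered enough information, and spend the remaining time replaying our own past actions. The polynomial posterior makes this replay equally cheap for all models. The distribution $P_t^-$ ensures that the schedule stops before it becomes too expensive for the demanding models.

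**Lemma 3.** *Under the assumptions of Theorem 1, in every round $t$ there is a policy $\pi$ with*
$$\widehat\Delta_t(\pi)-\tfrac1{48}\mathrm{IG}_t(\pi)\le40\,c_t\,\|\lambda_tW_t\|_{L^p(Q_t)}.$$

*Proof.* We drop the subscript $t$ and write $u_\theta=r_\theta-\nu$.

*The replay policy.* Let $\bar\pi$ be the empirical distribution of $A_1,\dots,A_{t-1}$ and one arbitrary further action. Then $t\,\bar\pi(\Delta_\theta)\le R_{t-1}(\theta)+2$, so
$$\lambda(\theta)\,\bar\pi(\Delta_\theta)\le p/t=\varepsilon^2/200\quad\text{for all }\theta\in\mathcal N.\tag{2}$$
If $\mathrm{IG}(\bar\pi)\ge\varepsilon^2/2$, then $\pi=\bar\pi$ makes the left side of the lemma non-positive. We may therefore assume that $\mathrm{IG}(\bar\pi)<\varepsilon^2/2$.

*Stopping a schedule.* Fix a schedule, and define
$$x=\max\{y\le1:\mathrm{IG}(\mu_y)\le\varepsilon^2/2\},\qquad\mu=\mu_x,\qquad\pi=\mu+(1-x)\bar\pi.$$
Let $\mathcal K=\{\theta\in\mathcal N:\mu(u_\theta^2)\le\varepsilon^2\}$, which is the set of models with $\tau_\theta\ge x$. Markov's inequality gives
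$$P^-(\mathcal K)\ge\tfrac12,\qquad Q(\mathcal K^c)\le\mathrm{IG}(\mu)/\varepsilon^2.\tag{3}$$

*Comparing two models.* For $\theta,\theta'\in\mathcal N$, put $\zeta(a)=\bar\pi(u_\theta-u_{\theta'})-(u_\theta-u_{\theta'})(a)$, so that $|\zeta|\le4$. We have $\Delta_\theta(a)=\bar\pi(\Delta_\theta)+\bar\pi(r_\theta)-r_\theta(a)$ and $\bar\pi(r_{\theta'})-r_{\theta'}(a)\le\Delta_{\theta'}(a)$. With $h=\max\{\varepsilon,g(\theta)\}$, the inequality $\zeta\le h/2+\zeta^2/(2h)$ gives
$$\Delta_\theta(a)\le\bar\pi(\Delta_\theta)+\Delta_{\theta'}(a)+\frac h2+\frac{\zeta(a)^2}{2h}.$$
If $\Delta_\theta(a)\ge h$, we absorb $h/2$ into the left side. If $\Delta_\theta(a)<h$, then $\Delta_\theta(a)\le\varepsilon^2/h$. This is immediate when $h=\varepsilon$, and when $h=g(\theta)\le2$ it follows from $\Delta_\theta(a)\le2/T\le\varepsilon^2/2$. Since $\phi(\theta)=\varepsilon^2/h$, in all cases
$$\Delta_\theta(a)\le2\bar\pi(\Delta_\theta)+2\Delta_{\theta'}(a)+\phi(\theta)\big(1+\zeta(a)^2/\varepsilon^2\big).$$

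Integrate this against $\mu$, add $(1-x)\bar\pi(\Delta_\theta)$, and average over $\theta'\sim P^-(\cdot\mid\mathcal K)$. Since $\mu(\Delta_{\theta'})\le G_{\theta'}$ on $\mathcal K$, we obtain from (3) that
$$\pi(\Delta_\theta)\le2\bar\pi(\Delta_\theta)+4\,\mathbb E_{P^-}[G]+\phi(\theta)f(\theta),\qquad f(\theta)=1+\frac{\mathbb E_{\theta'}[\mu(\zeta^2)]}{\varepsilon^2}.\tag{4}$$
We have $f\le1+16/\varepsilon^2\le T$. Moreover, $\mu(\zeta^2)\le4(\bar\pi+\mu)(u_\theta^2+u_{\theta'}^2)$. Using (3) again,
$$\mathbb E_Q[f]\le1+8\big(\mathrm{IG}(\bar\pi)+\mathrm{IG}(\mu)\big)/\varepsilon^2\le9.$$

*Paying for the replay.* Suppose that $x<1$, so that $\mathrm{IG}(\mu)=\varepsilon^2/2$. Apply (4) to every model. By (2), its first term contributes at most $\varepsilon^2/100=\mathrm{IG}(\mu)/50$ to $\widehat\Delta(\pi)$.

Suppose instead that $x=1$. Then $\pi(\Delta_\theta)=G_\theta$ on $\mathcal K$, and we apply (4) only on $\mathcal K^c$. By (2) and (3), its first term contributes at most $\mathrm{IG}(\mu)/100$.

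As $\mathrm{IG}(\pi)\ge\mathrm{IG}(\mu)$, both cases give
$$\widehat\Delta(\pi)-\tfrac1{48}\mathrm{IG}(\pi)\le\mathbb E_Q\Big[\lambda(\theta)\big(G_\theta+4\,\mathbb E_{P^-}[G]+\phi(\theta)f(\theta)\big)\Big].$$

*Averaging.* Average over the random schedule that certifies $cw$ for the reference $\nu$. The left side is linear in $\pi$. On the right, $\mathbb E[G_\theta]\le cw(\theta)$, $\mathbb E\,\mathbb E_{P^-}[G]\le c\beta$ and $\phi(\theta)\le cw(\theta)$. All three are at most $cW(\theta)$.

The averaged policy therefore has left side at most $c\,\mathbb E_Q[\lambda WF]$, where $F=5+\mathbb E[f]$ satisfies $\mathbb E_Q[F]\le14$ and $F\le14T$. Since $p\ge\log T$,
$$\|F\|_{L^{p/(p-1)}(Q)}\le14^{1-1/p}(14T)^{1/p}\le14e\le40.$$
Hölder's inequality completes the proof. ∎

We next control the estimation error. Put $v_\theta=r_\theta-r_{\theta_0}$ and
$$\Lambda_t(\theta)=\exp\sum_{i\le t}\Big(\tfrac12v_\theta(A_i)\xi_i-\tfrac14v_\theta(A_i)^2\Big),\qquad M_t=\sum_{\theta\in\mathcal N}\Lambda_t(\theta).$$
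Then $P_t=\Lambda_{t-1}/M_{t-1}$. Sub-Gaussianity and $|v_\theta|\le2$ give
$$\mathbb E\left[\frac{\Lambda_t(\theta)}{\Lambda_{t-1}(\theta)}\,\Big|\,\mathcal F_{t-1},A_t\right]\le e^{-v_\theta(A_t)^2/8}\le1-\frac{v_\theta(A_t)^2}{12}.\tag{5}$$
In particular, $\mathbb E[M_t]\le|\mathcal N|$. Let $D_t=\mathbb E_{P_t^-}[\pi_t(v_\theta^2)]$. The following lemma is proved in Appendix B.

**Lemma 4.** *With probability at least $1-3\delta/4$, for all $t\le T$,*
$$\Lambda_t(\theta_*)\ge e^{-L},\qquad\beta_t\le2w_t(\theta_*),\qquad\sum_{i\le t}D_i/12\le6p.$$

To prove the theorem, set $W_0=1$ and define
$$Z_t=\sum_{\theta\in\mathcal N}\Lambda_t(\theta)\Big(\frac{2p+R_t(\theta)}{W_t(\theta)}\Big)^p,\qquad Z_t'=\sum_{\theta\in\mathcal N}\Lambda_{t-1}(\theta)\Big(\frac{2p+R_{t-1}(\theta)}{W_t(\theta)}\Big)^p.$$
The terms of $Z_t'$ are proportional to $Q_t$. Hence $\|\lambda_tW_t\|_{L^p(Q_t)}=p\,(M_{t-1}/Z_t')^{1/p}$. Also $Z_t'\le Z_{t-1}$, because $W_t$ is non-decreasing.

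Since $\lambda_t\Delta_\theta\le1$, round $t$ multiplies $(2p+R_{t-1}(\theta))^p$ by at most $e^{\lambda_t\Delta_\theta(A_t)}\le1+2\lambda_t\Delta_\theta(A_t)$. Since the mean minimizes squared error, $\mathbb E_{Q_t}[\pi_t(v_\theta^2)]+D_t\ge\mathrm{IG}_t(\pi_t)$. Using (5), and then Lemmas 2 and 3 with $\gamma=1/48$, we get
$$\begin{aligned}\mathbb E[Z_t\mid\mathcal F_{t-1}]&\le Z_t'\Big(1+2\widehat\Delta_t(\pi_t)-\tfrac1{12}\mathrm{IG}_t(\pi_t)+\tfrac1{12}D_t\Big)\\&\le e^{D_t/12}\Big(Z_{t-1}+160\,p\,c_t\,Z_{t-1}^{1-1/p}M_{t-1}^{1/p}\Big).\end{aligned}$$

Let $U_t=\exp(-\sum_{i\le t}D_i/12)\le1$, which is $\mathcal F_{t-1}$-measurable, and let $z_t=\mathbb E[U_tZ_t]/|\mathcal N|$. Hölder's inequality gives
$$z_t\le z_{t-1}+160\,p\,c_t\,z_{t-1}^{1-1/p}\le\big(z_{t-1}^{1/p}+160c_t\big)^p.$$
Therefore $z_t^{1/p}\le2p+160\sum_{i\le t}c_i$.

By Markov's inequality and a union bound, $U_tZ_t\le e^Lz_t$ for all $t\le T$ with probability at least $1-\delta/4$. Intersect this event with that of Lemma 4, and keep only the term $\theta_*$ of $Z_t$. Since $L\le p$, this gives
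$$2p+R_t(\theta_*)\le2e^8\,w_t(\theta_*)\,z_t^{1/p}.$$
Finally, $R_t(\theta_0)\le R_t(\theta_*)+2$. ∎

### 5.2 Proof of Theorem 2

Certificates for a star-shaped class can be rescaled. If a constant $b$ is $\varepsilon$-certified on $\Theta$ and $\alpha\ge1$, then $\alpha b$ is $\alpha\varepsilon$-certified. To see this, use the schedule for $\nu/\alpha$ and its guarantee for $r_\theta/\alpha$. The stopping point is unchanged and the regret is multiplied by $\alpha$.

By Lemma 1, $b_n=10(R_n^*+2)/n$ is $\sqrt{\ell/(2n)}$-certified. Theorem 1 therefore applies with $p=L$ and
$$c_i=\varepsilon_i+\min_{n\le T}b_n\big(1+\varepsilon_i\sqrt{2n/\ell}\big).$$
Taking $n=t$ and using $\sum_{i\le t}\varepsilon_i\le30\sqrt{Lt}$ gives
$$\sum_{i\le t}c_i\le30\sqrt{Lt}+10(R_t^*+2)\big(1+30\sqrt{2L/\ell}\big).$$
If $t\ge L$, then $p\le\sqrt{Lt}$. If $t<L$, then $R_t\le2t\le2\sqrt{Lt}$. This proves the first claim.

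For the second claim, choose a coordinate $j$ whose range over $\mathcal A$ is at least $1$. Put $\theta=he_j$ with $h=\min\{1,\sqrt{\ell/(8t)}\}$. Every action sequence has $R_t(\theta)+R_t(-\theta)\ge th$. Under Gaussian noise, the KL divergence between the two laws of the history is at most $2th^2\le\ell/4$.

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$. If a constant below $th/2$ were attainable, it would give $2e^{-\ell}\ge\frac12e^{-\ell/4}$. This is false, because $\ell\ge4\log2$. Hence
$$R_t^*\ge\tfrac12\min\{t,\sqrt{\ell t/8}\}.$$
The second claim now follows from the first, together with $L\le3\ell$ and $R_t\le2t$. ∎

### 5.3 Proof of Theorem 3

The profile need not be continuous in $\theta$, so we first transfer it to the net. For $\theta\in\mathcal N$, let $\widetilde B_n(\theta)$ be the infimum of $B_n(\theta')$ over all $\theta'\in\Theta$ with $\|r_\theta-r_{\theta'}\|_\infty\le1/T$. Define
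$$V_t=\kappa\big(\widetilde B_{\lfloor t/\kappa\rfloor}+1\big)+t\phi_t,\qquad w_t=\min\{T,\ 1+V_t/p\}.\tag{6}$$
Since $t\phi_t=\min\{\sqrt{200pt},200p/g\}$, these weights are non-decreasing. They lie in $[1,2^{m-1}]$, and $m\le T$.

We claim that $44V_t/t$ is $\varepsilon_t$-certified on $\mathcal N$. For $t<\kappa$ this follows from $G_\theta\le2$. For $t\ge\kappa$, put $n=\lfloor t/\kappa\rfloor\ge t/(2\kappa)$. Then $\ell/(2n)\ge4\varepsilon_t^2$, so $10(B_n+1)/n$ is $2\varepsilon_t$-certified on $\Theta$. We use the same random schedule.

Given $\theta\in\mathcal N$, choose $\theta'$ within $1/T$ of it with $B_n(\theta')\le\widetilde B_n(\theta)+1$. Since $1/T\le\varepsilon_t$, the triangle inequality shows that $\tau_\theta$ at radius $\varepsilon_t$ is at most $\tau_{\theta'}$ at radius $2\varepsilon_t$. The gaps of the two models differ by at most $2/T$. Thus
$$\mathbb E[G_\theta]\le\frac{10(\widetilde B_n(\theta)+2)}n+\frac2T\le\frac{22(\widetilde B_n(\theta)+1)}n\le\frac{44V_t(\theta)}t,$$
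as claimed.

Take $c_t=44p/t$. Where $w_t<T$, we have $c_tw_t\ge44V_t/t\ge\phi_t$. Where $w_t=T$, we have $c_tw_t\ge44p\ge\max\{2,\varepsilon_t\}$. The assumptions of Theorem 1 therefore hold, and
$$R_t(\theta_0)\le C\log(et)\big(p+V_t(\theta_*)\big).$$

By definition, $\widetilde B_n(\theta_*)\le B_n(\theta_0)$. If $\Delta_{\theta_*}(a)>2/T$, then $0<\Delta_{\theta_0}(a)\le2\Delta_{\theta_*}(a)$. Hence $g(\theta_*)\ge\Delta_{\min}(\theta_0)/2$, which bounds $V_t(\theta_*)$ as required. The remaining term $p$ is absorbed using $R_t\le2t$ and
$$\min\{p,t\}\le2\min\{\sqrt{pt},\,p/\Delta_{\min}(\theta_0)\}.$$
This proves the first bound. In the high-confidence regime, $p\le3m\ell$ and $\kappa\le Cm$, which gives (1). ∎

## 6 Conclusion

At high confidence, minimizing a one-step information ratio is nearly as good as any strategy, on every instance and at every horizon. The weights select the trade-off between instances, and Definition 1 describes which trade-offs exist.

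Three limitations remain. Against bounds on expected regret, our loss depends on the entropy of the class. We do not know whether POIDS needs the factor $\log^2T$ in (1). Finally, POIDS sums over a net, which for sparse linear bandits is exponentially large in $s$, and its constants are large. The results are statistical, and we make no claim of practical efficiency.

## A Related work

**Optimistic posteriors.** Zhang (2022) introduced the optimistic posterior, and Neu et al. (2024) combined it with IDS. Tilting by cumulative regret is due to Schwartz et al. (2025), and our inequality (2) depends on that choice. Polynomial potentials are classical in online learning (Cesa-Bianchi and Lugosi, 2003). Comparing rewards in order to transfer a regret guarantee is also the idea behind regret balancing (Abbasi-Yadkori et al., 2020).

**General minimax theory.** The closest general result is that of Foster et al. (2023). They bound minimax expected regret from below by the constrained DEC at radius about $T^{-1/2}$, and from above at radius about $(\log|\Theta|/T)^{1/2}$. Definition 1 is a stopped, instance-dependent relative of that quantity. Lemma 1 follows their method of running an algorithm on a reference model outside the class.

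Up to logarithms, the rate in Theorem 2 is what their theory suggests. The constant factor, and its attainment by untuned IDS, are new to our knowledge. Quantile lower bounds for interactive problems were developed by Chen et al. (2024) and Bongole et al. (2025). Certificates play a similar role in exact learning with queries, at the cost of a factor $\log|\Theta|$ (Hegedüs, 1995).

**Instance-dependent bounds.** Asymptotically optimal algorithms are known for many structured bandits (Graves and Lai, 1997; Combes et al., 2017), including a version of IDS for linear bandits (Kirschner et al., 2021). Wagenmaker and Foster (2023) study the finite-time cost of approaching this asymptotic benchmark. These works obtain sharp leading constants for one profile, whereas Theorem 3 treats all profiles with a logarithmic loss. Frontiers of attainable guarantees are known in particular models (Lattimore, 2015; Marinov and Zimmert, 2021; Liu et al., 2024).

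## B Proofs of the lemmas

### B.1 Proof of Lemma 1

Run the given algorithm for $n$ rounds on the Gaussian bandit with mean $\nu$. Let the schedule play its $i$-th action $a_i$ on $((i-1)/n,i/n]$.

Fix $\theta$, and let $k\le n$ be the largest integer with $\sum_{i\le k}(r_\theta-\nu)^2(a_i)\le\ell/2$. Then $nG_\theta\le R_k(\theta)+2$. Moreover, $k$ is a stopping time for the filtration whose $i$-th member contains the first $i$ rounds and the next action.

Let $\rho$ be the density of $\mathbb P_\nu$ with respect to $\mathbb P_\theta$ at time $k$. Writing $y_i=(\nu-r_\theta)(a_i)$ and $\xi_i$ for the noise under $\theta$, we have $\rho=\exp\sum_{i\le k}(y_i\xi_i-y_i^2/2)$. For $q>1$, optional stopping of the martingale $\exp\sum_i(qy_i\xi_i-q^2y_i^2/2)$ gives
$$\mathbb E_\theta[\rho^q]\le e^{q(q-1)\ell/4}.$$

Under (H), take $q=2$. The Cauchy–Schwarz inequality gives $\mathbb P_\nu[R_k(\theta)>B(\theta)]\le e^{-\ell/4}\le1/T$. Hence $\mathbb E_\nu[R_k(\theta)]\le B(\theta)+2$.

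Under (E), take $q=\log(2T)=4/\ell$. Hölder's inequality and $R_k\le2T$ give
$$\mathbb E_\nu[R_k(\theta)]\le e\,B(\theta)^{1-1/q}(2T)^{1/q}\le e^2(B(\theta)+1).$$
In both cases, $n\,\mathbb E[G_\theta]\le10(B(\theta)+1)$. ∎

### B.2 Proof of Lemma 2

The two degenerate cases are immediate. Otherwise $\widehat\Delta_t(\pi_t)$ and $\mathrm{IG}_t(\pi_t)$ are positive. The derivative of the ratio at $\pi_t$ in the direction $\pi-\pi_t$ is non-negative, which rearranges to
$$2\widehat\Delta_t(\pi)\ge\widehat\Delta_t(\pi_t)\Big(1+\frac{\mathrm{IG}_t(\pi)}{\mathrm{IG}_t(\pi_t)}\Big).$$
If $\widehat\Delta_t(\pi_t)\le2\gamma\,\mathrm{IG}_t(\pi_t)$, there is nothing to prove. Otherwise the display gives $2\widehat\Delta_t(\pi)\ge\widehat\Delta_t(\pi_t)+2\gamma\,\mathrm{IG}_t(\pi)$, which implies the claim. ∎

### B.3 Proof of Lemma 4

Let $N_t=\{\theta\in\mathcal N:w_t(\theta)\le\beta_t\}$ and $\rho_t=\Lambda_t(N_t)/\Lambda_{t-1}(N_t)$, where $\Lambda$ of a set denotes the sum over that set. By (5), $\mathbb E[\rho_t\mid\mathcal F_{t-1}]\le e^{-D_t/12}$. The following processes are therefore non-negative supermartingales:
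$$M_t,\qquad\exp\sum_{i\le t}\Big(-v_{\theta_*}(A_i)\xi_i-\tfrac12v_{\theta_*}(A_i)^2\Big),\qquad\prod_{i\le t:\,\beta_i=\beta}\rho_ie^{D_i/12}.$$
There is one process of the last kind for each of the $m$ possible values of $\beta$. By Ville's inequality, all of them stay below $e^L$, except with probability at most $(|\mathcal N|+1+m)e^{-L}\le3\delta/4$. We work on this event.

The second process and $|v_{\theta_*}|\le1/T$ give $\log\Lambda_t(\theta_*)\ge-(L+1)/2\ge-L$. Hence $e^{-L}\le M_t\le e^L$ and $P_t(\theta_*)\ge e^{-2L}$. By induction on $t$, $\beta_t$ is at most the smallest power of two that is at least $w_t(\theta_*)$. This proves the first two claims.

Let $t_0,\dots,t_1$ be the rounds up to $T$ in which $\beta_t$ takes a given value. The sets $N_t$ decrease over these rounds, so
$$\prod_{t=t_0}^{t_1-1}\rho_t\ge\frac{\Lambda_{t_1-1}(N_{t_1})}{\Lambda_{t_0-1}(N_{t_0})}\ge\frac{e^{-2L}M_{t_1-1}}{M_{t_0-1}}\ge e^{-4L}.$$
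The third process then gives $\sum_{t=t_0}^{t_1-1}D_t/12\le5L$. Also $D_{t_1}/12\le1/3\le L$. Summing over the at most $m$ values of $\beta$ proves the last claim. ∎

## C Proof of Corollary 1

Fix $\varepsilon>0$ and put $\psi(\eta)=\varepsilon^2\min\{d/\eta,S/\eta^2\}$. The solution of $\psi(\eta)=\eta$ is $\eta_*=\min\{\varepsilon\sqrt d,(S\varepsilon^2)^{1/3}\}$. Let $h_\theta=\max\{\eta_*,\operatorname{gap}(\theta)\}$, so that
$$\psi(h_\theta)=\min\Big\{\varepsilon\sqrt d,\ (S\varepsilon^2)^{1/3},\ \frac{d\varepsilon^2}{\operatorname{gap}(\theta)},\ \frac{S\varepsilon^2}{\operatorname{gap}(\theta)^2}\Big\}.$$
We show that $520\,\psi(h_\theta)$ is $\varepsilon$-certified, using a noiseless form of phased elimination.

We need the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1). Every finite subset of $\mathbb R^d$ carries a distribution $\pi$ such that $\langle a,v\rangle^2\le d\sum_b\pi(b)\langle b,v\rangle^2$ for all its elements $a$ and all $v\in\mathbb R^d$.

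**The schedule.** Fix $\nu$, and say that $\theta$ survives at time $x$ if $\tau_\theta\ge x$. For $j=0,1,\dots$, let $\eta_j=2^{-j}$. Let $\mathcal A_j$ contain the actions that are optimal for some model surviving at the start of phase $j$. The schedule is as follows, cut off at time $1$.

- If $|\mathcal A_j|\le1$ or $\eta_j<\eta_*$, commit to an action of $\mathcal A_j$, or to any action if $\mathcal A_j$ is empty.
- Otherwise, if $d\eta_j\le S$, play the Kiefer–Wolfowitz distribution of $\mathcal A_j$ for time $16d\varepsilon^2/\eta_j^2$.
- Otherwise, play the exploratory policy for time $32S\varepsilon^2/\eta_j^2$.

**Its regret.** If $\theta$ and $\theta'$ both survive a phase that plays $\pi$ for time $y$, then $\pi((r_\theta-r_{\theta'})^2)\le4\varepsilon^2/y$. For either kind of phase, this gives $|r_\theta-r_{\theta'}|\le\eta_j/2$ on $\mathcal A_j$. For the exploratory policy we use $\|\theta-\theta'\|_1\le\sqrt{2s}\,\|\theta-\theta'\|_2$. Consequently, $\Delta_\theta\le2\eta_j$ on $\mathcal A_j$ for every $\theta$ surviving at the start of phase $j$. For $j=0$ this bound is trivial.

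Phase $j$ therefore costs such a model at most $64\psi(\eta_j)$. It is run only if $\eta_j\ge\eta_*$ and $|\mathcal A_j|\ge2$, and the latter forces $\operatorname{gap}(\theta)\le2\eta_j$. Thus $\eta_j\ge h_\theta/2$. Since $2\psi(\eta)\le\psi(\eta/2)\le4\psi(\eta)$, these phases cost at most $512\psi(h_\theta)$ in total.

Committing costs a surviving model nothing if $|\mathcal A_j|=1$. Otherwise it costs at most $2\eta_*$, and $h_\theta\le2\eta_*$, so the cost is at most $8\psi(h_\theta)$. This proves that $G_\theta\le520\psi(h_\theta)$.

**The two bounds.** For the first bound, apply Theorem 1 with $m=1$, $w_t\equiv1$ and
$$c_t=\varepsilon_t+520\min\{\varepsilon_t\sqrt d,(S\varepsilon_t^2)^{1/3}\}.$$
For the second, let $B_n$ be $520$ times the four-term minimum in the corollary at $t=n$. This profile is certified at level $\ell=L$, so Theorem 3 applies with $\kappa=O(\log T)$. Since $S\ge1$, the additive terms in both theorems are dominated by the stated bounds when $t\ge L$. For $t<L$, both bounds follow from $R_t\le2t$. ∎
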